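# Information Privacy with k Dependent Records: A Proof by Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wu, Xia and He's *Information Theory of Data Privacy* concerns discrete records and adversaries whose priors have at most $k$ dependent records. It says that a mechanism leaks at most $\epsilon$ of max-mutual information about each individual to these adversaries exactly when changing at most $k$ records changes every output probability by a factor of at most $e^\epsilon$. We prove each direction with a single inequality: sufficiency by resampling one block of records, and necessity by a two-point prior.

We count changed records by Hamming distance, as the original proof does. With the histogram distance of the printed statement, we show that both implications hold with a factor of two in $\epsilon$, and that this factor cannot be improved in general. We also shorten the proof of the same paper's bound for weakly dependent records.

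## 1 Introduction

A privacy model has to say how much a published answer may reveal about one person. Differential privacy [2] limits the effect of that person's record on the distribution of the answer. A Bayesian model limits the effect of the answer on an adversary's belief about the record. The two limits can be far apart when records are dependent, because a person can then be exposed through the records of others [3].

Wu, Xia and He [1] study this gap through the max-mutual information $I_\infty(X_i;Y)$ between a record $X_i$ and the output $Y$. Their Theorem 1, from which they derive their comparison with differential privacy and their group and composition theorems, is the following equivalence.

> The bound $I_\infty(X_i;Y)\le\epsilon$ holds for every individual $i$ and every prior with at most $k$ dependent records if and only if changing the records of at most $k$ individuals changes each output probability by a factor of at most $e^\epsilon$.

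Their proof expands the posterior-to-prior ratio as a quotient of nested sums and estimates the numerator and denominator separately. This computation can be avoided. Max-mutual information compares the real experiment with one in which the output is independent of $X_i$. To obtain the second experiment from the first, redraw $X_i$ together with the records that depend on it. At most $k$ records change, so the hypothesis compares the two experiments directly.

Redrawing one independent sample is a standard device in the theory of stability and generalization [4,5]. We apply it to a block of dependent records.

### 1.1 Contribution and Outline

1. We prove both directions of [1, Theorem 1], in Hamming distance, for all $1\le k\le n$ and with no loss in $\epsilon$. The proof uses only the definitions.
2. In the same setting, we give one short proof of [1, Theorem 2 and Corollary 4], which bound the leakage of a differentially private mechanism when dependence is weak in total variation.
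3. The printed statement of [1, Theorem 1] uses the $\ell_1$-distance between histograms, although its proof counts changed records. We show that the literal statement is false and prove its sharp replacement.

Sections 2 and 3 give the definitions and the closest earlier arguments. The whole proof of the main theorem is in Section 4.1. The rest of Section 4 treats items 2 and 3 and compares the proofs. Section 5 recovers group and composition privacy, Section 6 lists further literature, and Section 7 concludes.

## 2 Preliminaries

### 2.1 The Setting

Individual $i\in[n]=\{1,\dots,n\}$ has a record in a finite or countable set $\mathcal X_i$. Put $\mathcal Z=\prod_i\mathcal X_i$. For $x\in\mathcal Z$ and $S\subseteq[n]$, write $x_S$ for the coordinates in $S$ and $x_{(S)}$ for the others. The Hamming distance is
$$d(x,y)=|\{i:x_i\ne y_i\}|.$$

A mechanism $\mathcal M$ maps $x\in\mathcal Z$ to a random element of a finite or countable set $\mathcal R$. Write
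$$p_r(x)=\Pr[\mathcal M(x)=r].$$
An adversary's prior is the law of a random sequence $X=(X_1,\dots,X_n)$. The output $Y=\mathcal M(X)$ then satisfies
$$\Pr[X\in A,\,Y=r]=\mathbb E\big[\mathbf 1_{\{X\in A\}}\,p_r(X)\big]\qquad(A\subseteq\mathcal Z).$$

The mechanisms of [1] are those that depend only on the multiset of records. We need that restriction only in Section 4.3.

### 2.2 Differential Privacy

**Definition 1 ($\epsilon$-Differential Privacy [2]).** *A mechanism is $\epsilon$-differentially private if $p_r(x)\le e^\epsilon p_r(y)$ for all $r$ and all $x,y$ with $d(x,y)\le1$.*

## 3 The Model of Information Privacy

The max-mutual information $I_\infty(U;Y)$ is the supremum of
$$\log\frac{\Pr[U=a,\,Y=r]}{\Pr[U=a]\Pr[Y=r]}$$
over pairs $(a,r)$ with nonzero denominator.

**Definition 2 ($\epsilon$-Information Privacy [1]).** *A mechanism satisfies $\epsilon$-information privacy with respect to a set $\Delta$ of priors if $I_\infty(X_i;Y)\le\epsilon$ for all $X\in\Delta$ and $i\in[n]$. Equivalently, for all such $X,i$ and all $a,r$,*
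$$\Pr[X_i=a,\,Y=r]\le e^\epsilon\Pr[X_i=a]\Pr[Y=r].\tag{1}$$

**Definition 3 (At Most $k$ Dependent Records [1]).** *We write $X\in\mathbb P_k$ if there is a set $I\subseteq[n]$ with $|I|\le k$ such that the vector $X_I$ and the records $X_j$, $j\notin I$, are mutually independent.*

We call $I$ and the singletons outside $I$ the *blocks* of $X$.

### 3.1 Some Related Works

The only earlier proof of the equivalence for general $k$ that we know is the one in [1]. For the endpoints $k=1$ and $k=n$, versions for related privacy notions appear in [6,7]. Saeidian, Cervia, Oechtering and Skoglund [8, Theorems 4.2 and 4.5] obtain both endpoints for pointwise maximal leakage.

Several arguments are close to our sufficiency proof. Dwork et al. [5, Section 2.1] describe the route from differential privacy to generalization through replacing one sample as folklore. Jung et al. [9, Lemma C.1] prove a form of (1) for a randomly selected record of an i.i.d. sample. Ghosh and Kleinberg [10, Section 2] treat independent records by averaging over the other records. Song, Wang and Chaudhuri [11] and Kawamoto and Murakami [12, Theorem 1] use couplings to compare the outputs on two input distributions. Resampling is a particular coupling.

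For necessity, [1] already concentrates the prior on two sequences, but gives one of them probability zero. We let its probability tend to zero. This is the usual device behind characterizations such as [13, Theorem 14].

## 4 Privacy for Dependent Records

### 4.1 The Parameter k

**Theorem 1 ([1, Theorem 1], in Hamming distance).** *Let $1\le k\le n$ and $\epsilon\ge0$. A mechanism satisfies $\epsilon$-information privacy with respect to $\mathbb P_k$ if and only if*
$$p_r(x)\le e^\epsilon p_r(y)\qquad\text{for all } r \text{ and all } x,y \text{ with } d(x,y)\le k.\tag{2}$$

*Proof.* "$\Leftarrow$" Let $X\in\mathbb P_k$, and let $S$ be the block containing $i$. Form $W$ from $X$ by replacing $X_S$ with a copy of $X_S$ drawn independently of $X$. Since $X_S$ is independent of $X_{(S)}$, the sequence $W$ has the law of $X$ and is independent of $X_i$. Also $d(X,W)\le k$, so (2) gives
$$\Pr[X_i=a,Y=r]=\mathbb E\big[\mathbf 1_{\{X_i=a\}}\,p_r(X)\big]\le e^\epsilon\,\mathbb E\big[\mathbf 1_{\{X_i=a\}}\,p_r(W)\big]=e^\epsilon\Pr[X_i=a]\Pr[Y=r].\tag{3}$$

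"$\Rightarrow$" Let $1\le d(x,y)\le k$, and choose $i$ with $x_i\ne y_i$. Let $X$ equal $x$ with probability $t\in(0,1)$ and $y$ otherwise. All but at most $k$ coordinates of $X$ are constant, so $X\in\mathbb P_k$. For $a=x_i$, inequality (1) reads
$$t\,p_r(x)\le e^\epsilon\,t\,\big(t\,p_r(x)+(1-t)\,p_r(y)\big).$$
Divide by $t$ and let $t\to0$. $\square$

The cases $k=1$ and $k=n$ are [1, Corollaries 2 and 3].

**Corollary 1.** *Information privacy with parameter $\epsilon$ with respect to all product priors is equivalent to $\epsilon$-differential privacy. With respect to all priors, it is equivalent to $p_r(x)\le e^\epsilon p_r(y)$ for all $x,y,r$.*

*Remark.* In [1], a conditional law may also be stipulated given an event $X_i=a$ of probability zero, with $X_{(S)}$ keeping its unconditional law. Theorem 1 holds under that convention too. Necessity is unaffected, since its hypothesis only becomes stronger. For sufficiency, draw $U$ from the stipulated law and replace $U_S$ with an independent copy of $X_S$. The result $W$ has the law of $X$, so $\mathbb E\,p_r(U)\le e^\epsilon\,\mathbb E\,p_r(W)=e^\epsilon\Pr[Y=r]$.

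### 4.2 The Parameter δ

The total variation distance of two distributions is
$$\mathrm{TV}(\mu,\nu)=1-\sum_u\min\{\mu(u),\nu(u)\}=\sum_u(\mu(u)-\nu(u))^+.$$
The dependence measure $\sigma(X)$ of [1, (30)] is the supremum, over all $i$ and all values $a,b$ of $X_i$, of the total variation distance between the laws of $X_{(i)}$ given $X_i=a$ and given $X_i=b$. For $\delta\in[-\infty,0]$, let
$$\mathbb P_k^\delta=\{X\in\mathbb P_k:\sigma(X)\le e^\delta\}.$$

The proof below first changes the record of individual $i$, and then the law of the other records. The second step is the textbook bound on a difference of means by total variation times oscillation.

**Theorem 2 ([1, Theorem 2 and Corollary 4], in Hamming distance).** *Let $\mathcal M$ be $\epsilon/k$-differentially private. For all $X\in\mathbb P_k^\delta$ and $i\in[n]$,*
$$\exp I_\infty(X_i;Y)\le C:=(1-e^\delta)\,e^{\epsilon/k}+e^\delta e^\epsilon .$$

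*Proof.* Put $\eta=\epsilon/k$. Fix $r$ and two values $a,b$ of $X_i$, and let $S$ be the block containing $i$. For $c\in\{a,b\}$, let $\mu_c$ be the law of $X_{S\setminus\{i\}}$ given $X_i=c$, and put $g_c(u)=\mathbb E\,p_r(c,u,X_{(S)})$. Write $\mu g=\sum_u\mu(u)g(u)$.

Given $X_i=c$, the law of $X_{(i)}$ is the product of $\mu_c$ and the law of $X_{(S)}$. Hence $\Pr[Y=r\mid X_i=c]=\mu_cg_c$ and $\mathrm{TV}(\mu_a,\mu_b)\le e^\delta$.

Let $m=\inf g_b$. Changing record $i$ gives $g_a\le e^\eta g_b$. Changing the at most $k-1$ other records of $S$ one at a time gives $g_b\le e^{\epsilon-\eta}m$. Therefore
$$\mu_ag_b-\mu_bg_b=\sum_u\big(\mu_a(u)-\mu_b(u)\big)\big(g_b(u)-m\big)\le e^\delta(e^{\epsilon-\eta}-1)\,m .$$
Since $m\le\mu_bg_b$, we get $\mu_ag_a\le e^\eta\mu_ag_b\le C\,\mu_bg_b$. Averaging over $b$ with weights $\Pr[X_i=b]$ gives $\Pr[Y=r\mid X_i=a]\le C\Pr[Y=r]$. $\square$

The statements in [1] give the weaker bound $I_\infty(X_i;Y)\le C$, although the calculation there also reaches $\log C$.

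### 4.3 Comment on the Distance

In this section, as in [1], each $\mathcal X_i$ contains an empty record $\bot$, and $\mathcal M(x)$ depends only on the histogram $h(x)$ of the nonempty records. The condition printed in [1, (21)] is
$$p_r(x)\le e^\epsilon p_r(y)\qquad\text{for all } r \text{ and all } x,y\text{ with }\|h(x)-h(y)\|_1\le k.\tag{$H_\epsilon$}$$

Replacing one nonempty record by another costs $2$ in this distance and $1$ in Hamming distance. The argument in [1] uses the latter. Step $\le_b$ of its display (22) replaces $k$ records arbitrarily, and its Corollary 3 treats any two datasets as being within distance $n$. The next result shows that the distinction matters.

**Proposition 1.** *In this setting, let $\epsilon>0$ and take information privacy with respect to $\mathbb P_k$.*

1. *$(H_\epsilon)$ implies $2\epsilon$-information privacy, and $\epsilon$-information privacy implies $(H_{2\epsilon})$.*
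2. *If all the $\mathcal X_i$ are equal, then $\epsilon$-information privacy implies $(H_\epsilon)$. If each $\mathcal X_i$ has just one nonempty record, the two are equivalent.*
3. *In general, neither factor $2$ in claim 1 can be reduced.*

*Proof.* By Theorem 1, we may replace information privacy by condition (2).

For claim 1, suppose first that $d(x,y)\le k$. Set the differing coordinates to $\bot$. The resulting histogram is within $k$ of both $h(x)$ and $h(y)$, so we apply $(H_\epsilon)$ twice. Now suppose that $\|h(x)-h(y)\|_1\le k$. Setting at most $k$ coordinates of each sequence to $\bot$ gives both the histogram $\min\{h(x),h(y)\}$, so we apply (2) twice.

For claim 2, in either case we can permute $y$ among individuals with equal universes so that the records shared with $x$, counted with multiplicity, occupy matching positions. This preserves $h(y)$. Every position where the sequences still differ holds an unshared nonempty record, so now $d(x,y)\le\|h(x)-h(y)\|_1$. Thus (2) implies $(H_\epsilon)$. In the second case we always have $\|h(x)-h(y)\|_1\le d(x,y)$, which gives the converse.

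For claim 3, take $\mathcal R=\{0,1\}$ and $p_1(x)=c\,e^{\epsilon\varphi(x)}$, with $\varphi$ as below and $c>0$ so small that $p_1\le1-e^{-\epsilon}$. All ratios of values of $p_0$ are then at most $e^\epsilon$, so only $p_1$ matters.

- For any $1\le k\le n$, take $\mathcal X_i=\{\bot,1,2\}$ and $\varphi=(h_1-h_2)/k$, where $h_j$ counts the records equal to $j$. Then $(H_\epsilon)$ holds. Changing $k$ records from $2$ to $1$ multiplies $p_1$ by $e^{2\epsilon}$.
- Take $n=3$, $k=2$ and $\mathcal X_i=\{\bot,i,i+1\}$. Each of $x=(1,2,3)$ and $y=(2,3,4)$ is the only sequence with its histogram. Put $\varphi(x)=1$, $\varphi(y)=-1$, and $\varphi=0$ elsewhere. Then (2) holds because $d(x,y)=3$. However, $\|h(x)-h(y)\|_1=2$ and $p_1(x)=e^{2\epsilon}p_1(y)$. $\square$

### 4.4 Discussion

The sufficiency proof in [1] splits the records into three groups and expands a ratio over the values of each group. It then introduces a maximum and a minimum of $p_r$ for each value of the independent group, and passes through a six-step chain of fractions. In (3), the single random sequence $W$ replaces all of this. No conditional law, quotient or extremum is needed. The necessity proof needs neither a maximizing pair, which may not exist on an infinite universe, nor conditioning on a null event.

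Sufficiency could also be assembled from [10] or [12]. One would compare the conditional output laws for each pair of secret values and then average to obtain (1). Inequality (3) skips this intermediate statement by comparing the joint law directly with the product of its marginals.

For Theorem 2, separating the two changes removes the splitting of conditional laws into common and residual parts. It also removes the monotonicity lemma for fractional linear functions [1, Lemma 3].

## 5 Group Privacy and Composition Privacy

The same argument recovers [1, Theorems 5 and 6].

**Corollary 2.** *Take information privacy with respect to $\mathbb P_k$.*

1. *If $\mathcal M$ satisfies $\epsilon$-information privacy, $X\in\mathbb P_k$ and $\emptyset\ne J\subseteq[n]$, then $I_\infty(X_J;Y)\le q\epsilon$, where $q=1+\lceil(|J|-1)/k\rceil\le|J|$.*
2. *If $\mathcal M^j$ satisfies $\epsilon_j$-information privacy for $j\in[s]$, and these mechanisms use independent randomness, then $(\mathcal M^1,\dots,\mathcal M^s)$ satisfies $\sum_j\epsilon_j$-information privacy.*

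*Proof.* For claim 1, resample all blocks that meet $J$. The result $W$ has the law of $X$, is independent of $X_J$, and satisfies $d(X,W)\le|J|+k-1\le qk$. Applying (2) $q$ times gives $p_r(X)\le e^{q\epsilon}p_r(W)$. Now repeat (3) with $X_J$ in place of $X_i$.

For claim 2, multiply the inequalities (2) for the $s$ mechanisms and apply Theorem 1. $\square$

## 6 Other Related Works

Kasiviswanathan and Smith [14] formalize the Bayesian meaning of differential privacy, following ideas of Dwork and McSherry. Dividing the privacy parameter by the number of correlated records is the method of Chen, Fung, Yu and Desai [15], which [1] credits as a motivation for $k$. Wu [16, Proposition 1] restates the case $k=1$ and deduces it from [1]. That paper and [17] study Shannon mutual information under a lower bound on the entropy of the prior.

## 7 Conclusion

The equivalence of Wu, Xia and He rests on two facts about $\mathbb P_k$. Each of its priors can be made independent of a chosen record by redrawing at most $k$ records. It also contains every prior supported on two sequences within Hamming distance $k$. The first fact gives sufficiency and the second gives necessity. We have not addressed the entropy-constrained priors of [1] or its parameters $\ell$ and $\tau$.
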